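# A Short Convergence Proof for the Simultaneous Parametric Maximum-Flow Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous parametric maximum-flow (SPM) algorithm of Zhang, Ward and Feng attaches parameter values to nodes and repeatedly moves two of them toward each other. Their Convergence Theorem says that the sorted list of values converges absolutely, in any order of operations, provided that operations with finite total upward movement have finite total downward movement. We prove it under the same assumption by one extremal choice: a maximal set of nodes whose smallest value travels an infinite distance. The argument does not sort the values, and it shows directly that the value of each node converges absolutely. If some initial values are infinite, finitely many operations are omitted.

**Keywords.** parametric maximum flow, minimum cut, flow balancing, absolute convergence

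**AMS subject classifications.** 05C21, 05C85, 90C35

## 1. Introduction

In a monotone parametric network, the capacities at the source grow with a parameter λ and those at the target shrink. Gallo, Grigoriadis & Tarjan (1989) exploited the nesting of its minimum cuts in a preflow algorithm. Zhang, Ward & Feng (2004) proposed the SPM algorithm, which seeks the whole chain of cuts by local balancing. Tarjan et al. (2006) developed balancing further.

Zhang, Ward and Feng prove convergence by induction on the positions of the sorted list of values, with an appendix on semi-increasing sequences. Sorting is also the tool for related averaging processes. Hendrickx & Tsitsiklis (2013) and Bolouki & Malhamé (2012) use geometrically weighted sums of sorted values. Chazelle (2018) bounds the total movement with credit accounts indexed by pairs of positions. These three analyses assume a uniform constant controlling the interactions, whereas the SPM theorem assumes only an implication between the finiteness of two sums.

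### 1.1 What This Paper Contributes

The hypothesis of the Convergence Theorem concerns movements of *nodes*, while the original induction concerns movements of *positions*. The two differ when nodes overtake one another. If the outer values of (0, 1, 2, 10) both move to 5, the list becomes (1, 2, 5, 5), and one rise of length 5 is spread over three positions. A proof by sorting has to account for this, a step that the original leaves implicit.

We follow the minimum over a *fixed set of nodes* instead. The proof rests on one observation:

> If an operation lowers the minimum over a set S, then its entire upward movement is a rise of the minimum over a set with one more node.

This removes the tracking of ranks, ties and overtaking, and it needs no weights or auxiliary lemmas. The proof is in Section 2.5 and uses nothing about the algorithm except inequality (2.2).

We keep two ideas of Zhang, Ward and Feng: a fall is paid for by a rise lower down, and a bounded sequence with finite total fall converges absolutely. We have not seen the argument by fixed sets elsewhere. For completeness we also derive the cuts, recasting their truncation argument through flow decomposition.

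### 1.2 Basic Notions and Notation

A network has a source $s$ with no incoming arcs and a target $t$ with no outgoing arcs. An arc incident to neither is *inner*. A *flow* satisfies $0\le f_e\le c_e$ on every arc $e$ and is balanced at all nodes other than $s$ and $t$. Every flow is a sum of positive flows on $s$–$t$ paths and on cycles (Ahuja, Magnanti & Orlin 1993, Chapter 3).

The *residue capacity* from $p$ to $q$ is $\hat c_{p,q}=c_{p,q}-f_{p,q}+f_{q,p}$, where a missing arc has capacity zero.

A *cut* is a node set containing $s$ but not $t$. Its capacity is the total capacity of the arcs leaving it. If a flow saturates those arcs and vanishes on the entering arcs, the flow is maximum and the cut is a min-cut (Ford & Fulkerson 1956).

The *variation* of a real sequence $z$ is $\operatorname{Var}(z)=\sum_k|z^{(k+1)}-z^{(k)}|$. The sequence *converges absolutely* if its variation is finite. It is then a Cauchy sequence.

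Section 2 treats bipartite networks, Section 3 treats general networks, and Section 4 concludes.

## 2. The SPM Algorithm, Its Cuts and Its Convergence

The nodes are $s$, $t$ and the $n$ members of a disjoint union $W=U\cup V$. Each $w\in W$ has a *terminal arc*, namely $(s,w)$ if $w\in U$ and $(w,t)$ if $w\in V$. Its capacity $c_w(\lambda)$ is continuous on $[a,b]$, strictly increasing for $w\in U$ and strictly decreasing for $w\in V$. At an infinite endpoint it is defined as a limit. Inner arcs join $U$ and $V$ in either direction and have constant capacities in $[0,\infty]$.

### 2.1 The derived network

Give the terminal arcs infinite capacity. A *state* is a flow in this derived network such that the flow $f_w$ on each terminal arc lies in the range of $c_w$. The *value* of $w$ is

$$\lambda_w=c_w^{-1}(f_w). \tag{2.1}$$

### 2.2 The operations

For $p,q\in W$, an *operation from $p$ to $q$* is available when $\lambda_p<\lambda_q$ and $\hat c_{p,q}>0$. It sends flow from $p$ to $q$ and restores balance on their two terminal arcs. At $p$, either the flow from $s$ grows or the flow to $t$ shrinks, so $\lambda_p$ rises. Likewise $\lambda_q$ falls.

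The operation continues until the two values meet or the residue capacity is exhausted. With primes denoting new values,

$$\lambda_p<\lambda_p'\le\lambda_q'<\lambda_q,\qquad\text{and no other value changes.} \tag{2.2}$$

The SPM algorithm starts from any state and performs available operations in any order. It stops if none is available.

### 2.3 Reading min-cuts from a state

**Cut Lemma.** *Fix a state, a parameter $\lambda\in[a,b]$ and a cut $X$. Suppose that*

*(i) the nodes of $W$ in $X$ have values at most $\lambda$, and the others have values at least $\lambda$;*

*(ii) $\hat c_{p,q}=0$ whenever $p\in X\setminus\{s\}$ and $q\notin X\cup\{t\}$.*

*Then $X$ is a min-cut of the original network at $\lambda$.*

**Proof.** By (i), (ii) and monotonicity, the arcs leaving $X$ have $f_e\ge c_e(\lambda)$, all other arcs have $f_e\le c_e(\lambda)$, and no flow enters $X$. In a decomposition of $f$, each path therefore leaves $X$ exactly once, and no cycle leaves it. Discard the cycles. Multiply the flow on each path by $c_e(\lambda)/f_e\le1$, where $e$ is its arc leaving $X$. The result is a flow at $\lambda$ that saturates the arcs leaving $X$ and vanishes on those entering it. ∎

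### 2.4 The complete chain of solutions

If the algorithm stops, then

$$X_\lambda=\{s\}\cup\{w\in W:\lambda_w<\lambda\} \tag{2.3}$$

is a min-cut for every $\lambda\in[a,b]$. Indeed, (i) holds by definition, and a violation of (ii) would make an operation available. The proof of the lemma also supplies a maximum flow. The cuts are nested and change only at the node values, so one pass through the nodes in order of value lists the whole chain.

### 2.5 Convergence of the algorithm

Let $\alpha_k=\lambda_p'-\lambda_p$ and $\beta_k=\lambda_q-\lambda_q'$ be the upward and downward movements in the $k$th operation. We need the assumption of Zhang, Ward and Feng only for subsequences of the given run.

**Assumption A.** *For every set $K$ of operations of the run, $\sum_{k\in K}\alpha_k<\infty$ implies $\sum_{k\in K}\beta_k<\infty$.*

As they observe, this holds if $0<\gamma\le|dc_w/d\lambda|\le\Gamma$ for all $w$. The amount $\delta_k$ sent in operation $k$ then satisfies $\gamma\beta_k\le\delta_k\le\Gamma\alpha_k$.

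**Convergence Theorem.** *Consider any run with finite initial values that satisfies Assumption A. The value of each node converges absolutely. So does the $j$th entry of the sorted list of values, for each $j=1,\dots,n$.*

**Proof.** For nonempty $S\subseteq W$, let $m_S=\min_{w\in S}\lambda_w$. We show that every $m_S$ has finite variation. Suppose not, and choose $S$ maximal under inclusion with $\operatorname{Var}(m_S)=\infty$. Let $K$ be the set of operations that lower $m_S$.

By (2.2), all values stay in the interval spanned by the initial values. The accumulated rise and fall of $m_S$ never differ by more than the length of this interval, so its total fall is infinite. In an operation $k\in K$, from $p$ to $q$, only $\lambda_q$ decreases. Hence $q\in S$ and $m_S'=\lambda_q'$, and $m_S$ falls by at most $\beta_k$. Therefore

$$\sum_{k\in K}\beta_k=\infty .$$

In the same operation, (2.2) gives

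$$\lambda_p<\lambda_p'\le\lambda_q'=m_S'<m_S .$$

So $p\notin S$, and $p$ attains the minimum over $S\cup\{p\}$ both before and after the operation. Thus $m_{S\cup\{p\}}$ rises by exactly $\alpha_k$. By the maximality of $S$,

$$\sum_{k\in K}\alpha_k\;\le\sum_{w\in W\setminus S}\operatorname{Var}\bigl(m_{S\cup\{w\}}\bigr)<\infty .$$

This contradicts Assumption A.

Taking $S=\{w\}$ gives the first assertion. The $j$th smallest value is the maximum of $m_S$ over the sets of size $n-j+1$. Its variation is at most the sum of theirs, which gives the second. ∎

**Infinite initial values.** If $a$ or $b$ is infinite, a node may start with an infinite value. Its first move has infinite length and must be omitted from any statement about variation. By (2.2), both values produced by an operation are finite, so at most $n$ operations involve an infinite value. After the last of these, the remaining infinite values stay fixed at the ends of the sorted list, and the proof applies to the other nodes.

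Convergence node by node also gives the cuts for a run that does not stop. Call an infinite run *fair* if there is no pair $p,q$ for which the operation from $p$ to $q$ stays available from some time on.

**Corollary.** *In a fair run on a bipartite network that satisfies Assumption A, let $\lambda_w^*$ be the limiting values. For every $\lambda\in[a,b]$, the set $X=\{s\}\cup\{w:\lambda_w^*<\lambda\}$ is a min-cut at $\lambda$.*

**Proof.** If $\lambda_p^*<\lambda_q^*$, then $\lambda_p<\lambda_q$ from some time on. After that time nothing is sent from $q$ to $p$, so $\hat c_{p,q}$ cannot increase. By fairness it reaches zero. Hence $X$ satisfies (ii) in all sufficiently late states.

If $\lambda=a$, or if $\lambda$ is not a limiting value, then (i) also holds in all sufficiently late states, and the Cut Lemma applies. For any other $\lambda$, let the parameter approach $\lambda$ from below. The corresponding min-cut is eventually $X$, and cut capacities are continuous in the parameter. ∎

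## 3. Beyond Bipartite Networks

Now allow intermediate nodes, which have no terminal arcs and no values. An operation sends flow from $p\in W$ to $q\in W$, where $\lambda_p<\lambda_q$, along a path of positive residue capacity avoiding $s$ and $t$. It ends when the values meet or the path is exhausted. Since (2.2) still holds, the Convergence Theorem and its proof apply unchanged, however the paths are chosen.

Suppose that operations are allowed between *any* two nodes of $W$ and that the algorithm stops. Enlarge the set (2.3) by all nodes reachable from $X_\lambda\setminus\{s\}$ along such paths. No node of value at least $\lambda$ is added, since no operation is available. The enlarged sets are nested and satisfy (i) and (ii). They are min-cuts by the Cut Lemma, whose proof did not use bipartiteness.

Section 3 of Zhang, Ward & Feng (2004) allows only paths with one end in $U$ and the other in $V$. This does not affect convergence, but it can leave a wrong cut. Take $U=\{u_1,u_2\}$, $V=\{v\}$ and an intermediate node $z$, with unit-capacity arcs $(u_1,z)$, $(u_2,z)$ and $(z,v)$. Let $c_{u_i}(\lambda)=\lambda$ and $c_v(\lambda)=10-\lambda$ on $[0,10]$.

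From the zero flow, one operation from $u_2$ to $v$ gives $u_1,u_2,v$ the values $0,1,9$. No operation between $U$ and $V$ remains. At $\lambda=1/4$ the values call for a cut containing $u_1$ but not $v$. Every such cut has capacity at least $1$, whereas $\{s\}$ has capacity $1/2$. The missing operation is the one from $u_1$ to $u_2$.

## 4. Conclusions and Open Questions

The Convergence Theorem follows from inequality (2.2) and Assumption A by considering minima over fixed sets of nodes. The same argument covers every order of operations, in both bipartite and general networks.

The proof gives no bound on running time. When the capacity functions are Lipschitz, $\delta_k$ is at most a constant times $\alpha_k$, so the arc flows also converge absolutely under Assumption A. We leave open whether they do so without the Lipschitz condition.

## References

Ahuja, R.K., Magnanti, T.L., & Orlin, J.B. (1993), *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall.

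Bolouki, S., & Malhamé, R.P. (2012), Linear Consensus Algorithms Based on Balanced Asymmetric Chains, arXiv:1204.6093.

Chazelle, B. (2018), A Sharp Bound on the s-Energy and Its Applications to Averaging Systems, arXiv:1802.01207.

Ford, L.R., & Fulkerson, D.R. (1956), Maximal Flow Through a Network, *Canadian Journal of Mathematics* 8, 399–404.

Gallo, G., Grigoriadis, M.D., & Tarjan, R.E. (1989), A Fast Parametric Maximum Flow Algorithm and Applications, *SIAM Journal on Computing* 18, 30–55.

Hendrickx, J.M., & Tsitsiklis, J.N. (2013), Convergence of Type-Symmetric and Cut-Balanced Consensus Seeking Systems, *IEEE Transactions on Automatic Control* 58, 214–218; extended version, arXiv:1102.2361.

Tarjan, R., Ward, J., Zhang, B., Zhou, Y., & Mao, J. (2006), Balancing Applied to Maximum Network Flow Problems, *Algorithms – ESA 2006*, 612–623.

Zhang, B., Ward, J., & Feng, Q. (2004), A Simultaneous Parametric Maximum-Flow Algorithm for Finding the Complete Chain of Solutions, HP Laboratories Technical Report HPL-2004-189.
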